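# The scale of the activity in transmission-less time-of-flight PET: a disc criterion for the planar problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-of-flight PET data determine the activity image without a transmission scan, but only up to a global factor. We ask when this factor is fixed by knowing a region that contains all the unknown attenuation. The model has continuous sampling, a known time-of-flight profile and no background. In the plane, for a connected active region, an integrable attenuation and a compact body without holes, we prove that the factor is determined if and only if no disc contains the active region and is contained in the body. When no such disc exists, the factor satisfies a Hölder stability estimate. If in addition the images are Lipschitz and the activity has convex support and vanishes to finite order at its edge, a constrained maximum-likelihood estimate converges to the correctly scaled activity at a polynomial rate in the number of counts. For convex sets in three dimensions, the corresponding criterion with balls holds when the sets have a common centre of symmetry, and fails in general.

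## 1. Introduction

Positron emission tomography (PET) is used to measure tracer concentrations in absolute units. This requires a correction for photon attenuation, which is usually derived from a CT or MR image. Time-of-flight (TOF) scanners offer another route. Defrise, Rezaei and Nuyts [1] showed that the emission data alone determine

- the activity image, up to one multiplicative constant, and
- the attenuation factors of the lines of response (LORs) that carry activity, up to the inverse constant.

Two maximum-likelihood (ML) methods exploit this result. MLAA [2] estimates the activity together with an attenuation image. MLACF, analysed in [3], estimates it together with one free attenuation factor per LOR. The MLACF likelihood is exactly scale invariant, and the simulations of [3] are scaled by means of a vial of known activity. Later methods prescribe the total activity in the field of view [4] or in a mask [5], or use an additional class of events [6].

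The attenuation factors are not free, however. Minus their logarithms are line integrals of a function supported in the patient. As noted in [3], it is difficult to return from the factors to that function, because LORs without activity give no information. This paper determines when the support condition nevertheless fixes the constant.

Some special cases are understood. Yang, Cong and Wang [7] recover the constant by filtered backprojection of the derivative of the attenuation sinogram, which requires activity on all lines through the body. Ilmavirta and Paternain [8] proved that a smooth strictly convex Euclidean domain carrying a function with constant non-zero X-ray transform is a ball. This also concerns all lines through the body. The closest result for incomplete data is due to Hägg [9], following work of Boman [10]. For open convex planar sets, a non-zero function compactly supported in one set can have zero integrals on all lines meeting the other if and only if an ellipse fits between them. Applied to the Laplacian of a difference of attenuation images, this fixes the constant when no ellipse fits. It gives no answer when one does, which is the expected situation for a section of the trunk.

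We show that the constant is governed by discs (Theorem 2), and that the body need not be convex or connected. The activity can therefore be determined exactly in situations where the attenuation image is not. The proof rests on a quadratic identity for the product of a function and its Hilbert transform along the lines through a point. For a difference of two attenuation images that fit the data, this product vanishes both in the active region and outside the body.

Section 2 presents the planar criterion, its stability and its consequence for ML estimation. Section 3 treats three-dimensional data. The longer proofs are in the appendix.

## 2. The scale of the activity

### 2.1. The data and the scale invariance

An LOR is written $\{s\theta+l\theta^\perp: l\in\mathbb R\}$, with $\theta=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$. The integral of a function $u$ along it is denoted $Xu(s,\phi)$. The activity $\lambda\neq0$ and the attenuation $\mu$ are non-negative, integrable and compactly supported. The expected data are

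$$m(s,\phi,t)=e^{-X\mu(s,\phi)}\int\lambda(s\theta+l\theta^\perp)\,g(t-l)\,dl, \tag{1}$$

where the TOF profile $g$ is a known probability density. Equalities between integrable functions hold almost everywhere.

The first lemma is the result of [1], which was obtained there for Gaussian profiles and differentiable images. We include a proof for the present setting.

**Lemma 1.** The pairs $(\lambda,\mu)$ and $(\lambda',\mu')$ have the same data if and only if, for some real $c$,

$$\lambda'=e^c\lambda,\qquad X(\mu'-\mu)=c\quad\text{on almost every line with }X\lambda>0. \tag{2}$$

The same holds in three dimensions when all lines are measured.

*Proof.* Clearly (2) implies equality of the data. Conversely, convolution with $g$ is injective on compactly supported functions, because their Fourier transforms are entire and $\hat g\ne0$ near the origin. Equal data thus give $\lambda'=b\lambda$ along almost every line, where $b=\exp X(\mu'-\mu)$ depends only on the line. In dimension $d$, Lebesgue measure on pairs of points equals $|l-l'|^{d-1}dl\,dl'$ times the measure on lines. Hence $\lambda'/\lambda$ has the same value at almost every pair of active points, and (2) follows. □

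### 2.2. The disc criterion

We make two assumptions.

- Up to a null set, $\{\lambda>0\}$ is a connected open set. Its convex hull is denoted $K$. By connectedness, the lines that meet the active set are those that meet $K$.
- The attenuation is known outside a compact set $B$, the body, whose complement is connected.

The body may have several components, such as a trunk and two arms. Known attenuation outside $B$, such as a bed, is allowed. We say that *the scale is determined* if every pair $(\lambda',\mu')$ with the same data and with $\mu'=\mu$ outside $B$ has $\lambda'=\lambda$. A closed disc $D$ *fits* if $K\subset D\subset B$.

**Theorem 2.** Under these assumptions,

- the scale is determined if and only if no disc fits;
- if a disc fits and lies in the interior of $B$, the scale can be changed by a smooth perturbation of $\mu$.

The difficult implication follows from the next estimate, which is proved in the appendix.

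**Theorem 3.** Let $K\subset\mathbb R^2$ be non-empty, bounded, open and convex, and let $B$ be compact with connected complement. Suppose that no disc fits. There are constants $C,\kappa>0$, depending only on $K$ and $B$, with the following property. If a real function $\nu$ vanishes outside $B$, $c\in\mathbb R$, and

$$\|\nu\|_{L^1}\le M,\qquad \int_{\text{lines meeting }K}|X\nu-c|\,ds\,d\phi\le\delta\le M,$$

then

$$|c|\le C\,M^{1-\kappa}\delta^{\kappa}. \tag{3}$$

*Proof of Theorem 2.* If no disc fits, apply Lemma 1 and then Theorem 3 with $\nu=\mu'-\mu$ and $\delta=0$. This gives $c=0$.

If a disc $D$ with centre $x_0$ and radius $r$ fits, set

$$\nu_D(x)=\pi^{-1}\,(r^2-|x-x_0|^2)^{-1/2}\quad\text{for }|x-x_0|<r, \tag{4}$$

and $\nu_D=0$ elsewhere. This function is integrable, and its integral is 1 on every line meeting the open disc. For every $c>0$ the pair $(e^c\lambda,\mu+c\nu_D)$ therefore has the same data. If $D$ lies in the interior of $B$, enlarge it slightly and mollify $\nu_D$. □

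Some remarks follow.

- If no disc fits, the scale remains determined when there is further activity outside the connected set used to define $K$.
- A circular field of view is itself a fitting disc. Restricting the attenuation image to it never fixes the scale.
- For bounded attenuation images, Theorem 2 decides every case except the borderline in which discs fit but all of them touch $\partial B$.

### 2.3. Fixing the scale without a measured outline

The set $K$ is determined by the emission data. Suppose we know only that all unknown attenuation lies within a distance $\varepsilon$ of $K$. With $H_K(\theta)=\sup_{x\in K}x\cdot\theta$, define the out-of-roundness

$$\omega(K)=\min_{x_0}\Big[\max_\theta\big(H_K(\theta)-x_0\cdot\theta\big)-\min_\theta\big(H_K(\theta)-x_0\cdot\theta\big)\Big].$$

**Corollary 4.** For $B=\{x:\operatorname{dist}(x,K)\le\varepsilon\}$, the scale is determined if and only if $\varepsilon<\omega(K)$.

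*Proof.* The disc with centre $x_0$ and radius $r$ fits exactly when $H_K(\theta)\le x_0\cdot\theta+r\le H_K(\theta)+\varepsilon$ for all $\theta$. Such $x_0$ and $r$ exist exactly when $\varepsilon\ge\omega(K)$. □

The number $\omega(K)$ vanishes only for discs. For an ellipse it is the difference of the semi-axes. For an active ellipse with the axes 470 mm and 300 mm of the thorax phantom in [3], uniqueness thus survives an inactive layer of arbitrary unknown attenuation and of any thickness below 85 mm.

### 2.4. Convergence of the maximum-likelihood estimate

Let the detected events $e_1,e_2,\dots$ form a Poisson process with intensity $n\,m$. Let $\mathcal F$ be the class of pairs of non-negative functions that vanish outside $B$ and have Lipschitz constant at most $L$. The constrained ML estimate is any

$$(\hat\lambda_n,\hat\mu_n)\in\arg\max_{(\lambda',\mu')\in\mathcal F}\Big\{\sum_i\log m'(e_i)-n\int m'\Big\}, \tag{5}$$

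where $m'$ denotes the data of $(\lambda',\mu')$. The maximum is attained because $\mathcal F$ is compact in the uniform norm. Write $d(m,m')=\|\sqrt m-\sqrt{m'}\|_{L^2}$.

**Theorem 5.** Suppose that $g$ has a finite fourth moment and that $(\lambda,\mu)\in\mathcal F$. Suppose that $\{\lambda>0\}=K$ is convex, with $\lambda(x)\ge c_0\operatorname{dist}(x,\partial K)^k$ on $K$ for some $c_0,k>0$. If no disc fits, there are $C,\kappa>0$ such that

- $\|\lambda'-\lambda\|_\infty\le C\,d(m,m')^\kappa$ for every $(\lambda',\mu')\in\mathcal F$;
- for $n\ge1$, $\|\hat\lambda_n-\lambda\|_\infty\le Cn^{-\kappa/6}$ with probability at least $1-\exp(-n^{2/3})$.

No rescaling is applied to $\hat\lambda_n$. The proof is in the appendix.

## 3. Three-dimensional data

In this section all lines in $\mathbb R^3$ are measured, the active set $K$ is open and convex, and $B\supset K$ is compact and convex.

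### 3.1. Plane sections

**Proposition 6.**

- If some plane $P$ meeting $K$ contains no closed disc between $K\cap P$ and $B\cap P$, the scale is determined.
- If $K$ and $B$ are symmetric about the same point, the scale is determined if and only if no closed ball lies between them.

*Proof.* Let $\nu=\mu'-\mu$ satisfy (2), and mollify it at scale $\varepsilon$. The result is supported in the closed $\varepsilon$-neighbourhood $B_\varepsilon$ of $B$. Its integral is $c$ on every line meeting $K_\varepsilon=\{x:\operatorname{dist}(x,\mathbb R^3\setminus K)>\varepsilon\}$. For small $\varepsilon$ no disc lies between $K_\varepsilon\cap P$ and $B_\varepsilon\cap P$, since a limit of such discs would contradict the hypothesis. Theorem 3, applied in $P$, gives $c=0$.

For the second statement, a fitting ball gives an ambiguity by formula (4). If no ball fits, place the centre of symmetry at the origin. There are then $p\in K$ and $u\notin B$ with $|p|>|u|$. Let $P$ be a plane through $0$, $p$ and $u$. A disc between the two sections would contain $\pm p$ and have radius at least $|p|$. By symmetry and convexity, $B$ would contain the disc of the same radius centred at $0$, and hence $u$. So the first statement applies. □

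### 3.2. Ambiguity without a ball

In space, an ambiguity can also be assembled from ellipsoids.

**Proposition 7.** Let $\mu$ have a positive lower bound on $B$. Suppose that for every plane $\Pi$ through the origin there is a closed ellipsoid $E$, with $\overline K\subset\operatorname{int}E$ and $E\subset\operatorname{int}B$, whose sections parallel to $\Pi$ are circular. Then the scale is not determined. This hypothesis holds for some pairs $K,B$ between which no ball fits.

We use the extension theorem of Ehrenpreis and Palamodov [11]. Let $V\subset\mathbb C^d$ be an algebraic set, and let $\mathcal Q\subset\mathbb R^d$ be compact and convex with support function $H_{\mathcal Q}$. An entire function bounded on $V$ by $\exp H_{\mathcal Q}(\operatorname{Im}\zeta)$ agrees on $V$ with the Fourier–Laplace transform of a distribution compactly supported in any prescribed open convex neighbourhood of $\mathcal Q$.

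*Proof.* Consider the polynomials $q(x)=q_0+b\cdot x-S_q(x)$, with $S_q$ a positive definite quadratic form, such that $q>0$ on $\overline K$ and $q<0$ outside $\operatorname{int}B$. They form an open convex cone $\mathcal C\subset\mathbb R^{10}$. By hypothesis, for each $\Pi$ some $q\in\mathcal C$ has $S_q(x)=|x|^2$ on $\Pi$. Small rotations of $q$ serve for nearby planes. All these polynomials can therefore be chosen in one compact convex set $\mathcal Q\subset\mathcal C$.

Let $V$ consist of the functionals $\zeta_e:q\mapsto S_q(e)$, $e\in\mathbb C^3$. This is the algebraic set of symmetric matrices of rank at most one, and $e\cdot e$ is the trace of $\zeta_e$. Choosing a plane that contains $\operatorname{Re}e$ and $\operatorname{Im}e$ gives $\operatorname{Im}(e\cdot e)\le H_{\mathcal Q}(\operatorname{Im}\zeta_e)$. The extension theorem yields a distribution $\Theta$, compactly supported in $\mathcal C$, with

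$$\langle\Theta,e^{-iS_q(e)}\rangle=e^{-i\,e\cdot e}\qquad(e\in\mathbb C^3).$$

Apply this to $\sqrt\tau\,e$, where $e$ is a real unit vector and $\tau\in\mathbb R$. It shows that the image of $\Theta$ under $q\mapsto S_q(e)$ is the unit mass at 1. In particular $\langle\Theta,S_q(e)^{-1/2}\rangle=1$.

Let $\nu_q$ be the function $\pi^{-1}q^{-1/2}1_{q>0}$, mollified at a fixed small scale. An affine change of variables shows that it is smooth in $(q,x)$. For $q$ near the support of $\Theta$, it is supported in $B$ and has integral $S_q(e)^{-1/2}$ on each line of direction $e$ meeting $K$. Thus $\nu=\operatorname{Re}\langle\Theta,\nu_q\rangle$ is smooth, vanishes outside $B$, and has $X\nu=1$ on these lines. For small $|c|$ the image $\mu+c\nu$ is non-negative, and $(e^c\lambda,\mu+c\nu)$ has the same data.

For the last assertion, inscribe an equilateral triangle in the equator of the unit sphere. Let $K$ be the interior of the convex hull of this triangle and the ball $|x|\le\frac12$. Let $B_\eta=\{|x|\le2,\ |x_3|\le1-\eta\}$.

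The mean of $xx^T$ over the three vertices, minus its mean over the two poles, is the invertible matrix $J=\operatorname{diag}(\frac12,\frac12,-1)$. If $v$ is a unit normal of $\Pi$, the same difference of means for $(v\cdot x)(Jv\cdot x)$ is $|Jv|^2>0$. Equality of the two means is the only constraint on the values of an affine function at these five points. We can therefore add an affine function to $(v\cdot x)(Jv\cdot x)$ to obtain a polynomial $q_1$ that is positive at the vertices and negative at the poles.

For small $\varepsilon>0$, the polynomial $q=1-|x|^2+\varepsilon q_1$ belongs to the cone $\mathcal C$ of $(K,B_0)$, and $S_q=|x|^2$ on $\Pi$. The hypothesis thus holds for $B_0$. By compactness of $\mathcal Q$ it also holds for $B_\eta$ with small $\eta>0$. A ball containing $K$ has radius at least 1 and does not fit in $B_\eta$. □

## 4. Conclusion

In planar TOF-PET with a connected active region and a body without holes, a support constraint on the attenuation leaves the scale undetermined exactly when a disc fits between the activity and the body. Otherwise the scale is determined with Hölder stability, even if a wide band of LORs through the body carries no activity. Under the regularity assumptions of Theorem 5, maximizing the likelihood over activity and attenuation images recovers the activity in absolute units. This distinguishes the parametrization of MLAA from that of MLACF, in which the information is discarded.

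Several questions remain. In three dimensions we have no criterion for general convex pairs, since Propositions 6 and 7 leave a gap. The exponent $\kappa$ has not been evaluated and may be small, so the results do not establish clinically useful precision. Theorem 5 concerns the global maximizer of the likelihood and says nothing about the convergence of an iterative algorithm. Scatter, finite sampling and errors in the scanner calibration are not modelled.

## 5. Appendix: proofs of Theorems 3 and 5

We identify the plane with $\mathbb C$. To a compact set $S$ that avoids the origin we associate

$$\Sigma(S)=\{(x/\bar x,\ 1/\bar x):x\in S\}\subset\mathbb C^2 .$$

For a polynomial $f(w,z)$, let $\|f\|_r$ be the maximum of $|f|$ on $|w|\le1$, $|z|\le1/r$. The constant $C$ may change from line to line.

Lemma 8 bounds $c$ by means of any polynomial that is small on $\Sigma(B\setminus K)$. Lemmas 9 and 10 produce such a polynomial. The first step below is the differentiated backprojection of [12]. The function $N$ is a Cauchy transform along lines, of a kind familiar from complex-analytic treatments of the X-ray transform such as [13].

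**Lemma 8.** Let the open set $K$ contain the disc $|x|\le r$. Let $\nu$ be real and smooth, vanish for $|x|\ge R$, and satisfy $\|\nu\|_{C^1}\le1$. Let $c\in[-1,1]$. Denote by $\delta(\alpha)$ the supremum of $|X\nu-c|+|\partial_sX\nu|$ over the lines of direction $e^{i\alpha}$ that meet $K$, and put $\bar\delta=\int_0^\pi\delta(\alpha)\,d\alpha$. Then every polynomial $f$ satisfies

$$c^2|f(0,0)|\le C\Big(\max_{\Sigma(\operatorname{supp}\nu\setminus K)}|f|+\bar\delta\,\|f\|_r\Big), \tag{6}$$

where $C$ depends only on $r$ and $R$.

*Proof.* Consider the bounded function

$$h(x,\alpha)=\mathrm{p.v.}\int\nu(x+\tau e^{i\alpha})\,\frac{d\tau}{\tau}.$$

Its derivative in $\alpha$ is, up to sign, $\partial_sX\nu$ on the line through $x$ with direction $e^{i\alpha}$. Since $h(x,\alpha+\pi)=-h(x,\alpha)$,

$$|h(x,\alpha)|\le\bar\delta\qquad(x\in K). \tag{7}$$

Fix $\alpha$, and let $X_\alpha$ be the integral of $\nu$ along the line $\mathbb Re^{i\alpha}$. Define

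$$F_\alpha(\zeta)=\frac1{\pi i}\int\frac{\nu(\tau e^{i\alpha})}{\tau-\zeta}\,d\tau,\qquad f_\alpha(\zeta)=f(e^{2i\alpha},e^{i\alpha}/\zeta).$$

The function $F_\alpha$ is bounded by $C$ and holomorphic off the real axis. Its boundary values from above and below are $\pm\nu+h/(\pi i)$, so $F_\alpha^2$ has the jump $4\nu h/(\pi i)$. At infinity, $\zeta^2F_\alpha^2\to-X_\alpha^2/\pi^2$. Cauchy's theorem in the upper and lower halves of $|\zeta|>r$ gives

$$X_\alpha^2\,f(e^{2i\alpha},0)+2\int_{|\tau|>r}\nu(\tau e^{i\alpha})\,h(\tau e^{i\alpha},\alpha)\,f_\alpha(\tau)\,\tau\,d\tau=\frac{\pi i}2\oint_{|\zeta|=r}F_\alpha^2\,f_\alpha\,\zeta\,d\zeta. \tag{8}$$

Average this identity over $\alpha\in[0,\pi)$. The first term gives $c^2f(0,0)+O(\bar\delta\|f\|_r)$. In the second term, $f_\alpha(\tau)=f(x/\bar x,1/\bar x)$ with $x=\tau e^{i\alpha}$. Points of $K$ contribute $O(\bar\delta\|f\|_r)$ by (7). The other points contribute at most $C$ times the maximum in (6).

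It remains to show that the averaged right-hand side is $O(\bar\delta\|f\|_r)$. For $U,V\in\mathbb C$ with $U\ne\bar V$, put

$$x=\frac{U+\bar V}2,\qquad y=\frac{U-\bar V}{2i},\qquad N(U,V)=\frac1{\pi i}\int\frac{\nu(x+\tau y)}{\tau-i}\,d\tau .$$

Up to sign, $N$ is a value of the Cauchy transform of $\nu$ along the line $x+\mathbb Ry$, so $|N|\le C$. Since $x+\tau y=\frac12(1-i\tau)U+\frac12(1+i\tau)\bar V$, differentiation in $\bar U$ cancels the denominator:

$$\frac{\partial N}{\partial\bar U}=\frac1{2\pi}\int(\bar\partial\nu)(x+\tau y)\,d\tau .$$

If $|U|\le r$ and $|V|=r$, then $x\in K$. The derivative of $\nu$ along the line integrates to zero, and therefore

$$|\partial N/\partial\bar U|\le\delta(\arg y)/|y|. \tag{9}$$

For $U=\zeta e^{i\alpha}$ and $V=\zeta e^{-i\alpha}$ we have $N^2=F_\alpha(\zeta)^2$ and $UV=\zeta^2$. The averaged right-hand side of (8) is thus a constant multiple of the mean of $N^2f(U/V,1/V)\,UV$ over the torus $|U|=|V|=r$. For fixed $V$, Green's formula expresses the mean over $U$ as

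$$\frac V\pi\int_{|U|<r}2N\,\frac{\partial N}{\partial\bar U}\,f(U/V,1/V)\,dA(U).$$

The only singular point, $U=\bar V$, contributes nothing because $N$ is bounded. In polar coordinates about that point the area element cancels the factor $1/|y|$ in (9). The integral is therefore $O(\bar\delta\|f\|_r)$. □

The next lemma uses the standard lifting of circles to planes, as in Lay's theorem on separation by spheres [14].

**Lemma 9.** Let $K$ and $B$ be as in Theorem 3, with $K\subset B$ and no fitting disc. There are $p,q\in K$ and $u,v\notin B$ such that the open segments $(p,q)$ and $(u,v)$ share a point $o$ with

$$|o-p|\,|o-q|=|o-u|\,|o-v|. \tag{10}$$

*Proof.* Lift each point $x$ to $\hat x=(x,|x|^2)\in\mathbb R^3$. Suppose that the lifts of $K$ and of $\mathbb C\setminus B$ have disjoint convex hulls. Some non-constant function $a|x|^2+b\cdot x+a_0$ is then non-positive on $K$ and non-negative outside $B$. Necessarily $a>0$, and the set where this function is non-positive is a fitting disc. The two hulls must therefore meet.

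By Carathéodory's theorem, applied in $\mathbb R^4$ to the vectors $\pm(\hat x,1)$, they already meet for subsets with at most five points in total. Neither subset is a single point, because the paraboloid is strictly convex. So one subset consists of two points $x_1,x_2$. Let $G$ be whichever of $K$ and $\mathbb C\setminus B$ contains the other subset.

Project $\mathbb R^3$ along the line $\hat x_1\hat x_2$, sending this line to the origin. The lift of $G$ projects to a connected planar set that avoids the origin and has the origin in its convex hull. Its directions form an arc, which must contain two opposite directions. Hence the chord between two lifted points of $G$ meets the line $\hat x_1\hat x_2$.

The meeting point is interior to that chord, so it lies strictly above the paraboloid. It is therefore also interior to the chord $\hat x_1\hat x_2$. Let $o$ be its projection to the plane. Its height above $\hat o$, computed along each of the two chords, gives the two sides of (10). □

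The operator representation in the next proof is the one used by Agler and Young for the symmetrized bidisc [15]. We derive the part that is needed.

**Lemma 10.** Under the assumptions of Theorem 3, the origin can be placed in $K$ so that some polynomial $f$ satisfies $f(0,0)=1$ and $|f|<\frac12$ on $\Sigma=\Sigma(B\setminus K)$.

*Proof.* If $K\subset B$, take as origin the point $o$ of Lemma 9. Otherwise take any point of $K\setminus B$. We may assume that $\Sigma$ is non-empty.

Suppose that no such polynomial exists. By taking powers, we find that $|f(0,0)|\le\max_\Sigma|f|$ for all polynomials $f$. The Hahn–Banach theorem then gives a probability measure $\sigma$ on $\Sigma$ with $\int f\,d\sigma=f(0,0)$ for all of them.

Let $\mathcal H$ be the closure of the polynomials in $L^2(\sigma)$, and let $W$ and $Z$ be multiplication by $w$ and $z$ on $\mathcal H$. On $\Sigma$ we have $|w|=1$ and $\bar zw=z$. Thus $W$ is an isometry and $Z^*W=Z$, or equivalently $W^*Z=Z^*$. The choice of $\sigma$ gives $W^*1=Z^*1=0$.

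Put $\mathcal E=\ker W^*$. The spaces $w^j\mathcal E$, $j\ge0$, are mutually orthogonal. Since $Z^*$ commutes with $W^*$, it maps $\mathcal E$ into itself. Define $T$ on $\mathcal E$ by $T^*=Z^*|_{\mathcal E}$. Splitting $Z\xi$ into its projection on $\mathcal E$ and $WW^*Z\xi$ gives

$$z\xi=T\xi+w\,T^*\xi\qquad(\xi\in\mathcal E). \tag{11}$$

The operators $A_\alpha=e^{-i\alpha}T+e^{i\alpha}T^*$ are self-adjoint, and $A_{\alpha+\pi}=-A_\alpha$. Since $T^*1=0$,

$$\langle A_\alpha1,1\rangle=0,\qquad\|A_\alpha1\|^2=\|T1\|^2=:\gamma\qquad\text{for all }\alpha. \tag{12}$$

We claim that

$$\rho\in\operatorname{spec}A_\alpha\quad\Longrightarrow\quad\rho\ne0\ \text{ and }\ e^{i\alpha}/\rho\in B\setminus K. \tag{13}$$

Let $\rho$ be a real number for which the conclusion fails. Then $(w_1,z_1)=(e^{2i\alpha},\rho e^{i\alpha})$ is at a distance $\beta>0$ from $\Sigma$. Take a unit vector $\xi\in\mathcal E$ and put $k_n=n^{-1/2}\sum_{j=0}^{n-1}(w/w_1)^j$. By orthogonality, $\|k_n\xi\|=1$ and $\|(w-w_1)k_n\xi\|^2=2/n$. By (11),

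$$(z-z_1)k_n\xi=e^{i\alpha}k_n(A_\alpha-\rho)\xi+(w-w_1)k_nT^*\xi .$$

Integrate the inequality $|w-w_1|^2+|z-z_1|^2\ge\beta^2$ against $|k_n\xi|^2d\sigma$ and let $n\to\infty$. This gives $\|(A_\alpha-\rho)\xi\|\ge\beta$. A self-adjoint operator that is bounded below is invertible, which proves (13).

In particular $A_\alpha$ is invertible, and by (12) it has spectrum of both signs. Hence $r(\alpha)=\max\operatorname{spec}A_\alpha^{-1}$ is positive, continuous and $2\pi$-periodic. By (13), the closed curve $r(\alpha)e^{i\alpha}$ lies in $B$. The complement of $B$ is connected and unbounded, so it lies outside this curve. If the origin was chosen in $K\setminus B$, we already have a contradiction.

In the other case let $\alpha=\arg v$. Both $u$ and $v$ lie outside the curve, so $\operatorname{spec}A_\alpha^{-1}\subset(-|u|,|v|)$. The operator $(A_\alpha-1/|v|)(A_\alpha+1/|u|)$ is then strictly positive. Evaluating it on the vector 1 and using (12) gives

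$$\gamma>\frac1{|u|\,|v|}.$$

Now let $\alpha=\arg q$. The segment $[p,q]$ lies in $K$, so (13) gives $\operatorname{spec}A_\alpha\subset(-1/|p|,1/|q|)$. The operator $(A_\alpha-1/|q|)(A_\alpha+1/|p|)$ is strictly negative, and

$$\gamma<\frac1{|p|\,|q|}.$$

These two inequalities contradict (10). □

**Proof of Theorem 3.** By homogeneity take $M=1$, so that $|c|\le C$. Choose the origin and $f$ as in Lemma 10. Let $K_\varepsilon$ be the set of points of $K$ at distance more than $\varepsilon$ from $\partial K$, and let $B_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $B$. The compact sets $B_\varepsilon\setminus K_\varepsilon$ decrease to $B\setminus K$. We can therefore fix $\varepsilon,r>0$ such that $K_\varepsilon$ contains $|x|\le r$ and $|f|\le\frac12$ on $\Sigma(B_\varepsilon\setminus K_\varepsilon)$.

Convolve $\nu$ with a radial mollifier of radius $\varepsilon$. The result is supported in $B_\varepsilon$ and has $C^1$ norm at most $C$. Its sinogram is $X\nu$ convolved in $s$ with a smooth kernel of unit mass supported in $[-\varepsilon,\varepsilon]$. The quantity $\bar\delta$ of Lemma 8, taken for $K_\varepsilon$, is thus at most $C\delta$. After dividing by a fixed constant, we apply Lemma 8 to $f^j$ and obtain

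$$c^2\le C\,(2^{-j}+\delta A^j),\qquad A=\max(2,\|f\|_r),\quad j=0,1,\dots$$

If $\delta=0$, let $j\to\infty$. Otherwise take $j=\lfloor\log(1/\delta)/\log(2A)\rfloor$. This gives (3) with $\kappa=\log2/(2\log 2A)$. □

**Proof of Theorem 5.** *Stability.* Write $d=d(m,m')$. The class $\mathcal F$ is bounded, so we may assume that $d$ is small. Let $\phi$ range over the whole circle, and define

$$p_j=\int l^j\lambda(s\theta+l\theta^\perp)\,dl,\qquad b=e^{X(\mu'-\mu)},\qquad E_j=p_j'-b\,p_j\qquad(j=0,1,2),$$

where $p_j'$ are the moments of $\lambda'$. These functions are uniformly Lipschitz, and $b$ is bounded above and away from zero.

Choose polynomials $P_j$ of degree $j$ with $\int P_j(t)g(t-l)\,dt=l^j$. Then $E_j=e^{X\mu'}\int P_j\,(m'-m)\,dt$. The Cauchy–Schwarz inequality and the fourth moment of $g$ give $\|E_j\|_{L^2}\le Cd$.

The function $\lambda(s\theta+l\theta^\perp)$ is annihilated by $\partial_\phi+l\partial_s-s\partial_l$. This is the consistency condition underlying [1]. Its first two moments are

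$$\partial_\phi p_0+\partial_sp_1=0,\qquad\partial_\phi p_1+\partial_sp_2+sp_0=0.$$

The same equations hold for the $p_j'$, and hence

$$\begin{pmatrix}p_0&p_1\\p_1&p_2\end{pmatrix}\begin{pmatrix}\partial_\phi b\\\partial_sb\end{pmatrix}=-\begin{pmatrix}\partial_\phi E_0+\partial_sE_1\\\partial_\phi E_1+\partial_sE_2+sE_0\end{pmatrix}. \tag{14}$$

For small $\eta>0$, let $\Lambda_\eta$ be the set of lines with $-H_K(-\theta)+\eta\le s\le H_K(\theta)-\eta$. By convexity, each of them contains a point of $K$ at distance at least $\eta/C$ from $\partial K$. The determinant in (14) is half the integral of $(l-l')^2\lambda(l)\lambda(l')$ over pairs of points on the line. It is therefore at least $\eta^{2k+4}/C$ on $\Lambda_\eta$. On this set the inverse matrix has Lipschitz norm bounded by $C$ times a fixed power of $1/\eta$.

Let $b_\eta$ be $b$ mollified at scale $\eta$ in $(s,\phi)$, so that $|b-b_\eta|\le C\eta$. Solve (14) for $\nabla b$, pair it with the mollifier and integrate by parts. For fixed constants $C_1$ and $a$, this gives $|\nabla b_\eta|\le C\eta^{-a}d$ on $\Lambda_{C_1\eta}$.

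Any two lines of $\Lambda_{C_1\eta}$ are joined within that set by a path of bounded length: translate them to a fixed interior point of $K$ and rotate about it. Every line meeting $K$ is within $C\eta$ of that set. The oscillation of $b$ over the lines meeting $K$ is thus at most $C(\eta+\eta^{-a}d)$. Taking $\eta=d^{1/(a+1)}$, we find a constant $c$ such that

$$|X(\mu'-\mu)-c|\le Cd^{1/(a+1)}\quad\text{on the lines meeting }K.$$

Theorem 3 now gives $|b-1|\le Cd^{\kappa_1}$ on these lines, for some $\kappa_1\in(0,1]$. On all other lines $p_0=0$. Consequently $X(\lambda'-\lambda)=(b-1)p_0+E_0$ has $L^2$ norm at most $Cd^{\kappa_1}$.

The function $u=\lambda'-\lambda$ satisfies $\|u\|_{H^{-1/2}}\le C\|Xu\|_{L^2}$ by the Fourier slice theorem. It is uniformly Lipschitz and supported in $B$, so

$$\|u\|_\infty\le C\|u\|_{L^2}^{1/2},\qquad\|u\|_{L^2}\le\|u\|_{H^{-1/2}}^{2/3}\|u\|_{H^1}^{1/3}.$$

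This proves the first statement with $\kappa=\kappa_1/3$.

*Maximum likelihood.* We use the likelihood-ratio argument of Wong and Shen [16]. By the entropy bound for Lipschitz functions [17], $\mathcal F$ can be covered by $\exp(C\varepsilon^{-2})$ subsets of uniform diameter $\varepsilon\le1$. Suppose $B\subset\{|x|\le R\}$. Within one subset the data vary by at most $C\varepsilon$ times the integrable function $1_{|s|\le R}\int_{-R}^Rg(t-l)\,dl$. They therefore have a common upper bound $m^+$ with $\int(m^+-m')\le C\varepsilon$.

On that subset the likelihood ratio to the true pair is at most

$$\Gamma=\exp\Big(Cn\varepsilon-n\int(m^+-m)\Big)\prod_i\frac{m^+(e_i)}{m(e_i)}.$$

The exponential formula for Poisson processes gives

$$\mathbb E\sqrt\Gamma\le\exp\big(Cn\varepsilon-\tfrac12n\,d(m^+,m)^2\big).$$

The subset can contain a maximizer of (5) only if $\Gamma\ge1$, and the probability of this event is at most $\mathbb E\sqrt\Gamma$. Each member of the subset satisfies $d(m',m)^2\le2d(m^+,m)^2+C\varepsilon$.

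Take $\varepsilon=n^{-1/3}$, so that $\varepsilon^{-2}=n\varepsilon=n^{2/3}$. Sum the probabilities over the subsets with $d(m^+,m)^2\ge C_2\varepsilon$, where $C_2$ is large. With probability at least $1-\exp(-n^{2/3})$, the data $\hat m$ of every maximizer then satisfy $d(\hat m,m)^2\le Cn^{-1/3}$. The first statement completes the proof. □
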